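# Sparse or Dense: Constant-Factor Correlation Clustering on Graphs of Bounded Rank-Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which patterns of pairwise weights allow the disagreements of a clustering to be minimized within a constant factor. Known positive results concern either very regular dense weights or minor-free graphs. We introduce a width parameter that accommodates both dense and tree-like inputs and leaves the signs of the pairs arbitrary. It is bounded for unweighted graphs of bounded rank-width or clique-width, for arbitrarily weighted graphs of bounded treewidth, and for metric weights. On $n$ vertices and width $w$, one polynomial-time algorithm, which needs neither $w$ nor a decomposition, achieves ratio $O(\min\{w\log w,\ \log w+\log\log n\})$. If the positive weights alone have width $w$, the ratio is $O(\log w)$, which is optimal for the metric relaxation. This extends the max-flow min-multicut theorem from bounded treewidth to unit-capacity graphs of bounded rank-width. Finally, assuming the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$, unweighted correlation clustering on a vertex-minor-closed class has a constant-factor approximation if and only if the class has bounded rank-width.

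**KEYWORDS:** correlation clustering, interaction loss, rank-width, multicut

## 1 INTRODUCTION

Grouping the users of a system changes how much they interact. Some pairs interact more inside a group, others interact more across groups, and many are unaffected. Mandaglio, Tagarelli and Gullo [18] modeled this situation with probabilistic graphs and showed that choosing the best grouping is a correlation-clustering problem. They obtained constant-factor guarantees by charging a fixed loss to every unlinked pair, which makes the instance complete.

That charge is the same for all clusterings. Once the unavoidable loss is removed, what remains is correlation clustering on a general graph. There the best known ratio is $O(\log n)$ [5, 9], and the Unique Games Conjecture (UGC) excludes every constant [6]. Thus the question behind the contrast between complete and general graphs in [18] remains: *which graphs allow a constant factor, whatever the preferences of their pairs?*

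The known answers come from two unrelated techniques. Pivoting and its refinements need the weights to be dense and regular. Padded decompositions need an excluded minor, so they give no constant when large cliques are present. In this work we show that a constant factor is achievable whenever the graph can be split recursively along cuts of low *rank*, however many edges these cuts contain.

**Applications.** Consider team formation in a company. Each employee belongs to a hierarchy of units and has one of $h$ roles. Suppose that the *size* of the effect of teaming two employees is determined by their roles and their smallest common unit, up to an individual activity factor for each of them. The *direction* of the effect may depend on the two people in any way. Such an instance can contain large cliques, long tree-like parts and weights of very different magnitudes. Its width, as defined below, is at most $\max\{h,2\}$, so our guarantee does not depend on the size or depth of the company.

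**Contributions.**

- We define the *cancellation width* of a weight matrix and bound it by rank-width, by treewidth, and by a constant for metrics (Section 3).
- We give a polynomial-time $O(\min\{w\log w,\log w+\log\log n\})$-approximation for instances of width $w$ (Section 4). To our knowledge, no constant factor was known even for signed cographs, which have rank-width at most 1.
- We improve the ratio to $O(\log w)$ when the positive weights alone have width $w$. The same bound follows for the multicut flow-cut gap (Section 4).
- Assuming the UGC and $\mathbf P\ne\mathbf{NP}$, we classify the vertex-minor-closed graph classes on which the unweighted problem has a constant-factor approximation (Section 5).

## 2 RELATED WORK

**Dense instances.** Correlation clustering was introduced by Bansal *et al.* [4]. On complete graphs, the pivot algorithm [2] has been followed by a ratio of $1.3865+\varepsilon$ [13], and a ratio just below $4/3$ has been announced [3]. Constant factors are also known for complete multipartite graphs [7], for complete graphs with a bounded weight ratio [15], and for pseudometric weights, where Fan *et al.* [10] achieve $2+\varepsilon$. We do not improve these constants. Our results apply to classes that these algorithms do not cover.

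**Sparse instances.** On general graphs the problem is equivalent to multicut [5, 9], and it has a constant factor on minor-free graphs [9]. The closest results to ours are the $O(\log w)$ flow-cut gap for treewidth $w$, due to Friedrich *et al.* [12], and the corresponding padded decompositions of Filtser *et al.* [11]. Conroy and Filtser [8] extended the logarithmic bound to excluded minors. These are statements about all edge weightings of a graph. No such statement is possible for rank-width, because a complete graph with arbitrary weights is a general instance. Our proof therefore has to exploit the weights.

**Techniques.** Our pruning step combines Carathéodory-type elimination with the cancellation idea of Misra and Gries [19]. Our top-down covering is in the tradition of cop decompositions [1, 11]. Bags covered by few small balls also appear in the coarse treewidth of Nguyen *et al.* [20], whereas our bags generally have this property only locally. The passage from a sparse cover to a partition at logarithmic cost is known [8], and we include a short proof. Computing partitions through the labeling relaxation of Kleinberg and Tardos [16] follows Krauthgamer and Roughgarden [17].

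## 3 PROBLEM DEFINITION

We are given a set $V$ of $n\ge2$ vertices and nonnegative rational weights $\omega^+_{uv},\omega^-_{uv}$ on its unordered pairs.

**Problem 1 (Min-CC).** *Find a clustering $\mathcal C$ of $V$ that minimizes*
$$\mathrm{cost}(\mathcal C)=\sum_{\{u,v\}:\ \mathcal C(u)\ne\mathcal C(v)}\omega^+_{uv}+\sum_{\{u,v\}:\ \mathcal C(u)=\mathcal C(v)}\omega^-_{uv}.$$

An *unweighted* instance on a graph $G$ has $(\omega^+_{uv},\omega^-_{uv})\in\{(1,0),(0,1)\}$ on the edges of $G$ and $(0,0)$ elsewhere.

The *metric relaxation* minimizes
$$L(x)=\sum_{\{u,v\}}\big(\omega^+_{uv}\,x(u,v)+\omega^-_{uv}\,(1-x(u,v))\big)\tag{1}$$
over all pseudometrics $x$ on $V$ with values in $[0,1]$. This is a linear program of polynomial size, and its optimum $L^*$ is at most the optimal cost.

### 3.1 Cancellation width

**Definition 1 (Profile).** *A* profile *of an instance is a symmetric matrix $s$ with zero diagonal such that $\omega^+_{uv}\le s_{uv}\le\omega^+_{uv}+\omega^-_{uv}$ for all pairs.*

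The main examples are $s=\omega^++\omega^-$, which ignores the signs, and $s=\omega^+$, which ignores the negative weights.

A *layout* is a rooted binary tree whose leaves are the vertices of $V$. We write $V_t$ for the set of leaves in the subtree of a node $t$.

**Definition 2 (Cancellation width).** *A set $U\subseteq V_t$ is* balanced at $t$ *if there is a nonzero vector $c\in\mathbb R_{\ge0}^U$ such that*
$$c_u\,s_{uv}\le2\sum_{u'\in U\setminus\{u\}}c_{u'}\,s_{u'v}\qquad\text{for all }u\in U,\ v\notin V_t.\tag{2}$$
*The* cancellation width *of $s$, or simply its* width*, is the least integer $w\ge2$ for which some layout has every $(w+1)$-subset of every $V_t$ balanced at $t$.*

In words, the members of $U$ can be weighted so that no outside vertex is tied almost exclusively to one of them. The width is at most $n$.

The *rank-width* of a matrix $M$ over a field is the minimum, over layouts, of $\max_t\operatorname{rank}M[V_t,V\setminus V_t]$. The rank-width of a graph is that of its adjacency matrix over $\mathrm{GF}(2)$. It is at most the clique-width [22].

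**Proposition 1** (cf. Appendix A). *Let $w\ge2$. The width of $s$ is at most $w$ in each of the following cases:*

1. *$s$ is the adjacency matrix of a graph of rank-width at most $w$;*
2. *$s_{uv}=|M_{uv}|$ for all $u\ne v$, where $M$ has rank-width at most $w$ over $\mathbb R$;*
3. *the nonzero entries of $s$ form a graph of treewidth less than $w$;*
4. *$s$ is a pseudometric.*

*Moreover, replacing $s_{uv}$ by $\pi_u\pi_vs_{uv}$, for positive numbers $\pi_u$, does not change the width.*

The company of Section 1 falls under case 2. In a binary refinement of its hierarchy, two employees in $V_t$ with the same role have proportional rows towards $V\setminus V_t$.

### 3.2 Minimizing interaction loss

**Connection with interaction graphs.** In [18], a pair has expected interaction $\mathbb E[p^+_{uv}]$ if clustered together and $\mathbb E[p^-_{uv}]$ otherwise. Let $\Delta_{uv}=\mathbb E[p^+_{uv}]-\mathbb E[p^-_{uv}]$. Define the *avoidable loss* of a clustering as
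$$\sum_{\{u,v\}}\max\{\mathbb E[p^+_{uv}],\mathbb E[p^-_{uv}]\}$$
minus its expected overall interaction. This is the Min-CC cost for $\omega^\pm_{uv}=\max\{\pm\Delta_{uv},0\}$, and $|\Delta|$ is a profile of that instance. The loss studied in [18] is the avoidable loss plus a nonnegative constant. Hence any ratio for the avoidable loss holds for that loss too.

## 4 ALGORITHMS

Our plan is to discard a set of pairs that the relaxation already pays for, and to show that the remaining pairs have a tree structure. Sections 4.1 and 4.2 are needed only for the analysis. The algorithm appears in Section 4.3.

Throughout, fix a pseudometric $x$ with values in $[0,1]$, a profile $s$ of width $w$, and a layout $T$ attaining that width. Distances between vertices refer to $x$. Let $0<\gamma\le1/100$. Let $D=1/3$, except that we also allow $D=1$ when $s=\omega^+$. In both cases,
$$\sum_{\{u,v\}:\ x(u,v)\le D+\gamma}s_{uv}\,x(u,v)\le L(x).\tag{3}$$
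For $D=1/3$ this holds because $x(u,v)\le1-x(u,v)$ on the pairs involved. For $s=\omega^+$ it is immediate.

### 4.1 Pruning by cancellation

A *bag system* assigns a set $X_t\subseteq V$ to each node of $T$, so that the nodes whose bags contain any given vertex form a nonempty subtree. It is *$k$-thin* if no bag contains $k+1$ vertices whose pairwise distances all lie in $(2\gamma,D]$.

**Lemma 1.** *There is a $2w$-thin bag system such that the pairs sharing no bag have total positive weight at most $5L(x)/\gamma$.*

*Proof.* We define mass vectors $m_t\in[0,1]^{V_t}$ from the leaves upwards. At a leaf, its vertex has mass 1. At an internal node $t$, start with the masses of the two children and repeat the following *step* as long as possible:

> Choose $w+1$ vertices $U$ of positive mass with pairwise distances in $(2\gamma,D]$. Take a vector $c$ satisfying (2), scaled to be as large as possible without exceeding the current masses. Subtract $c$ from the masses.

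Each step reduces some mass to zero, so the process stops. Call the result $m_t$.

The bag of a leaf consists of its vertex. The bag of an internal node with children $t_1,t_2$ is $\operatorname{supp}m_{t_1}\cup\operatorname{supp}m_{t_2}$. Masses only decrease, so the bags containing a vertex form a path going up from its leaf. Neither support admits a further step, so the system is $2w$-thin.

The pairs at distance more than $\gamma$ have total positive weight at most $L(x)/\gamma$. Now take a pair at distance at most $\gamma$ that shares no bag. One of its vertices, say $u$, has mass zero at a child of their lowest common ancestor. Let $v$ be the other vertex. The amounts subtracted from $u$ sum to 1, and they were all subtracted at nodes $t$ with $v\notin V_t$. By (2),
$$\omega^+_{uv}\le s_{uv}=\sum_{\text{steps with }u\in U}c_us_{uv}\le2\sum_{\text{steps with }u\in U}\ \sum_{u'\in U\setminus\{u\}}c_{u'}s_{u'v},\tag{4}$$
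where only steps at such nodes are counted.

Fix $v$ and sum (4) over all these $u$. In any one step, at most one member of $U$ is within $\gamma$ of $v$, so each step is counted at most once. If there is such a member, every other $u'\in U$ satisfies $\gamma<x(u',v)\le D+\gamma$. Also, the total amount ever subtracted from $u'$ is at most 1. Summing over $v$ and applying (3), the positive weight in question is at most
$$2\sum_v\ \sum_{u':\ \gamma<x(u',v)\le D+\gamma}s_{u'v}\le\frac{4L(x)}{\gamma}.\qquad\square$$

**Example 1.** *Let $s_{uv}=1$ and $x(u,v)=1/3$ for all pairs. If every pair shares a bag, then some bag equals $V$, which is far from thin. Lemma 1 instead discards most pairs. This is affordable because each pair contributes at least $1/3$ to $L(x)$, whatever its sign.*

When $D=1/3$, a thin bag can still contain arbitrarily many mutually distant vertices. This is unavoidable. A negative pair at distance 1 costs nothing in (1), so it cannot pay for a cancellation. The next subsection must therefore work with a purely local bound on the bags.

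### 4.2 Covering a thin bag system

A *port* is a pair $(t,u)$ with $u\in X_t$. We call $t$ its node and $u$ its vertex. Form a graph on the ports with two kinds of edges:

- $(t,u)$ and $(t,v)$ are joined by an edge of length $x(u,v)$;
- $(t,u)$ and $(t',u)$ are joined by an edge of length 0 when $t,t'$ are adjacent in $T$.

Let $d$ be its shortest-path distance. The $d$-distance between two ports is at least the distance between their vertices. All ports of one vertex are at $d$-distance 0. Balls are closed.

**Definition 3 (Cover).** *A family of sets of ports is a* $q$-cover *if:*

1. *each set has a center $z\in V$ within distance $1/4$ of the vertices of all its ports;*
2. *every $d$-ball of radius $\gamma$ is contained in one of the sets;*
3. *every port belongs to at most $q$ sets.*

**Lemma 2.** *A $k$-thin bag system, with $k\ge1$, has*

- *(a) a $(k+1)$-cover, if $D=1/3$ and $\gamma=1/(300(k+1))$;*
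- *(b) a $k(k+1)$-cover, if $D=1$ and $\gamma=1/100$;*
- *(c) a $k(2+\log_2n)$-cover, if $D=1/3$ and $\gamma=1/100$.*

*Proof.* Parts (a) and (b) share one construction. Part (c) is proved in Appendix B.

*Regions.* For each port $(t,p)$ we choose a region $R\subseteq V$ containing $p$, with the following property:

> (★) Every vertex within $4\gamma$ of both $R$ and $V\setminus R$ is at distance more than $2\gamma$ from $X_t$.

In case (b), take $R=\{v:x(v,X_t)\le6\gamma\}$. Property (★) follows from the triangle inequality.

In case (a), consider the radii $r_j=15\gamma j$ for $j=1,\dots,k+1$, all at most $1/20$. Suppose that for each $j$ some $u_j\in X_t$ had $|x(p,u_j)-r_j|\le6\gamma$. The vertices $u_j$ would be pairwise at least $3\gamma$ apart and within $1/6$ of $p$, contradicting thinness. So some $r=r_j$ satisfies $|x(p,u)-r|>6\gamma$ for all $u\in X_t$. Take $R=\{v:x(p,v)\le r\}$. A vertex $v$ within $4\gamma$ of both $R$ and its complement has $|x(p,v)-r|\le4\gamma$, which gives (★).

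*Construction.* Initially all ports are *free*. While a free port exists, choose one, $(t,p)$, whose node has minimum depth. Let $R$ be its region and let $F$ be the current set of free ports. Define three sets:

- The *core* $K$ consists of the ports reachable from $(t,p)$ through ports of $F$ whose vertices lie in $R$.
- The *piece* $P\supseteq K$ consists of the ports $(t',v)\in F$ such that $x(u,v)\le2\gamma$ for some $(t',u)\in K$ at the same node.
- The *extension* $P^+$ consists of the ports reachable from $P$ by a path inside $F$ of length at most $2\gamma$.

Then declare the ports of $P$ no longer free.

Two observations will be used below. First, every port of $P^+$ is reachable from $K$ by a path inside $F$ of length at most $4\gamma$. Second, all ports above $t$ were already not free, so $P^+$ lies in the subtree of $t$.

*Every ball is covered.* Let $B$ be a $d$-ball of radius $\gamma$, and let $P$ be the first piece meeting it. At that time all of $B$ was free. Any two ports of $B$ are joined inside $B$ by a path of length at most $2\gamma$. Hence $B\subseteq P^+$.

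*Every port lies in at most $k+1$ extensions.* Let a port $e$ belong to $P_1^+,\dots,P_m^+$, listed in order of creation, with $m\ge2$. Let $K_1,\dots,K_m$ be the corresponding cores. Let $t$ and $R$ be the starting node and the region of $P_{m-1}$.

The port $e$ was still free when $P_m$ was created, so $e\notin K_{m-1}$. The path of length at most $4\gamma$ from $K_{m-1}$ to $e$ must therefore visit a vertex outside $R$. By (★), the vertex of $e$ is at distance more than $2\gamma$ from $X_t$. Since $e$ lies in the subtree of $t$, every port within $d$-distance $2\gamma$ of $e$ lies strictly below $t$.

For $i\le m-1$, the piece $P_i$ contains such a port. Thus $K_i$ has a port strictly below $t$. On the other hand, $K_i$ is connected and was started at a node of depth at most that of $t$. It follows that $K_i$ contains a port $(t,u_i)$.

For $i<j\le m-1$, the port $(t,u_j)$ was free when $P_i$ was created and was not put in $P_i$. Hence $x(u_i,u_j)>2\gamma$. We also have $x(u_i,u_j)\le D$. In case (b) this is trivial. In case (a), regions have diameter at most $1/10$, so each $u_i$ is within $1/10+4\gamma\le1/6$ of the vertex of $e$. Thinness now gives $m-1\le k$.

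*Centers.* In case (a), the vertices of $P^+$ are within $1/20+4\gamma\le1/4$ of $p$. The extensions therefore form a $(k+1)$-cover.

In case (b), the vertices of $P^+$ are within $10\gamma$ of $X_t$. Choose a maximal set $Z\subseteq X_t$ with pairwise distances greater than $2\gamma$. Thinness gives $|Z|\le k$. Replace $P^+$ by the sets
$$\{(t',v)\in P^+:\ x(v,z)\le13\gamma\},\qquad z\in Z.$$
If a $d$-ball of radius $\gamma$ lies in $P^+$, the vertex at its center is within $12\gamma$ of some $z\in Z$. The ball then lies in the corresponding set. This gives a $k(k+1)$-cover. $\square$

A *fractional labeling* assigns to each vertex $u$ a probability distribution $\varphi_u$ on $\{z\in V:x(u,z)\le1/4\}$.

**Lemma 3.** *Given a $q$-cover, there is a fractional labeling such that, whenever $u$ and $v$ share a bag,*
$$\|\varphi_u-\varphi_v\|_1\le\frac{8\ln(q+1)}{\gamma}\,x(u,v).$$

*Proof.* Let $\lambda=\ln(q+1)/\gamma$. For a set $S$ of the cover and a port $a$, let $f_S(a)$ be the minimum of $\gamma$ and the $d$-distance from $a$ to the ports outside $S$. Put
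$$g_S(a)=e^{\lambda f_S(a)}-1,\qquad G(a)=\sum_Sg_S(a).$$
At most $q$ terms of $G(a)$ are nonzero, and one of them equals $q$. Each $f_S$ is 1-Lipschitz, so
$$|g_S(a)-g_S(b)|\le\lambda\,d(a,b)\,\big(g_S(a)+g_S(b)+1\big).$$
Summing over the at most $2q$ sets containing $a$ or $b$ gives
$$\|g(a)-g(b)\|_1\le4\lambda\,d(a,b)\max\{G(a),G(b)\}.$$
Therefore the distributions $g(a)/G(a)$ and $g(b)/G(b)$ are at $\ell_1$-distance at most $8\lambda\,d(a,b)$.

In particular, all ports of a vertex $u$ receive the same distribution. Replacing each set by its center turns it into the required $\varphi_u$, without increasing $\ell_1$-distances. If $u$ and $v$ share a bag, they have ports at $d$-distance at most $x(u,v)$. $\square$

### 4.3 An approximation algorithm

Lemmas 1–3 show that a good fractional labeling exists. The best one can be found by linear programming, so the layout never has to be computed.

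We use the rounding theorem for uniform metric labeling of Kleinberg and Tardos [16], in its derandomized form. Given distributions $\varphi_u$ and nonnegative weights $\omega^+$, it assigns in polynomial time to each $u$ a label in the support of $\varphi_u$. The pairs receiving different labels have total weight at most $\sum_{\{u,v\}}\omega^+_{uv}\|\varphi_u-\varphi_v\|_1$.

> **Algorithm 1** MetricLabeling
>
> **Input:** weights $\omega^+,\omega^-$ on the pairs of $V$
> **Output:** a clustering of $V$
>
> 1. Compute an optimal solution $x$ of the metric relaxation (1).
> 2. Compute a fractional labeling $\varphi$ minimizing $\sum_{\{u,v\}}\omega^+_{uv}\|\varphi_u-\varphi_v\|_1$.
> 3. Round $\varphi$ as in [16], and group the vertices by label.

The algorithm is deterministic, and its running time is polynomial in the input size, independently of $w$.

**Proposition 2.** *If the bag system of Lemma 1 has a $q$-cover, then Lines 2–3 return a clustering whose clusters have diameter at most $1/2$ and whose cost is at most*
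$$\Big(2+\frac{10+8\ln(q+1)}{\gamma}\Big)L(x).$$

*Proof.* Each vertex is within $1/4$ of its label, which bounds the diameters. A pair inside a cluster thus has $1-x(u,v)\ge1/2$, so the negative cost is at most $2L(x)$.

Evaluate the objective of Line 2 at the labeling of Lemma 3. Pairs sharing a bag contribute at most $8\ln(q+1)L(x)/\gamma$. Every other pair has $\ell_1$-distance at most 2, so these pairs contribute at most $10L(x)/\gamma$ by Lemma 1. The labeling computed in Line 2 is at least as good, and the rounding theorem bounds the positive cost by its value. $\square$

**Approximation guarantees.** We can now state our main result.

**Theorem 1.** *If a Min-CC instance has a profile of width at most $w$, where $w\ge2$, then Algorithm 1 returns a clustering of cost*
$$O\big(\min\{w\log w,\ \log w+\log\log n\}\big)\cdot L^*.$$

*Proof.* Take $D=1/3$ and $k=2w$. With $\gamma=1/(300(k+1))$, Lemma 2(a) and Proposition 2 give the first bound. With $\gamma=1/100$, Lemma 2(c) and Proposition 2 give the second. The output does not depend on $\gamma$, so both bounds hold. $\square$

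**Corollary 1.** *Unweighted Min-CC, with arbitrary signs, has a polynomial-time constant-factor approximation on every class of graphs of bounded rank-width, and hence on every class of bounded clique-width. The avoidable interaction loss has such an approximation whenever the width of $|\Delta|$ is bounded.*

**Stronger approximation guarantees.** When the positive weights alone have small width, distant pairs also pay for cancellations.

**Theorem 2.** *If $\omega^+$ has width at most $w$, where $w\ge2$, and $\omega^-$ is arbitrary, then Algorithm 1 returns a clustering of cost $O(\log w)\cdot L^*$.*

*Proof.* Take $s=\omega^+$, $D=1$ and $\gamma=1/100$. Apply Lemma 2(b) with $k=2w$, and then Proposition 2. $\square$

In Multicut, we must delete edges of minimum total capacity so as to separate given terminal pairs.

**Corollary 2.** *If the capacity matrix has width at most $w$, where $w\ge2$, then a multicut of capacity $O(\log w)$ times the maximum multicommodity flow can be found in polynomial time. This applies, in particular, to unit-capacity graphs of rank-width at most $w$.*

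*Proof.* Let $\omega^+$ be the capacities and let $\omega^-=0$. Let $x$ be the shortest-path pseudometric of an optimal fractional multicut, truncated at 1. By duality, $L(x)$ is at most the maximum flow. Proposition 2 did not require $x$ to minimize (1), so we may run Lines 2–3 on this $x$ and argue as in Theorem 2. Terminal pairs are at distance 1 and are therefore separated. $\square$

**Relation with correlation-clustering theory.** Since the width is at most $n$, Theorem 1 contains the general $O(\log n)$ bound. By Proposition 1, it also gives constant factors for complete graphs, the probability constraint $\omega^++\omega^-=1$, complete multipartite graphs, pseudometric weights and bounded treewidth.

The metric relaxation has integrality gap $\Omega(\log w)$ on some instances with $w$ vertices [5, 9]. Adding isolated vertices keeps the width of every profile at most $w$. Hence, relative to $L^*$, Theorem 2 is optimal up to a constant, and so is Theorem 1 when $\log n\le w\le n$.

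## 5 HARDNESS BEYOND BOUNDED RANK-WIDTH

A *local complementation* complements the subgraph induced by the neighbors of one vertex. A *vertex-minor* of a graph is obtained by local complementations and vertex deletions. These operations do not increase rank-width, and vertex-minors play the role for rank-width that minors play for treewidth. A *circle graph* is the intersection graph of a set of chords of a circle.

We use two known results.

- For every circle graph $H$, every graph of sufficiently large rank-width has a vertex-minor isomorphic to $H$ (Geelen *et al.* [14]).
- Assuming the UGC, unweighted Min-CC on general graphs is **NP**-hard to approximate within any constant [6, 9]. A proof of the UGC has been announced [21], but we keep it as an explicit assumption.

**Lemma 4.** *A polynomial-time $\alpha$-approximation for unweighted Min-CC on circle graphs yields a polynomial-time $2\alpha$-approximation for unweighted Min-CC on all graphs.*

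*Proof.* Let $H$ be a signed graph with $m$ edges. Instances of optimum 0 are solved by taking the components of the positive edges, so assume $\mathrm{OPT}(H)\ge1$. Put $N=m^2$.

Give the vertices of $H$ disjoint arcs of a circle. For each vertex $u$, draw $N$ nested chords $u^1,\dots,u^N$ that cut off its arc and no other arc. No two of these vertex chords cross. For each edge $e=uv$, with its ends ordered arbitrarily, draw a chord $\ell_e$ from the arc of $u$ to the arc of $v$. Among the vertex chords, $\ell_e$ crosses exactly the copies of $u$ and of $v$.

Let $G$ be the resulting circle graph. Make every edge $\ell_eu^i$ positive, and give every edge $\ell_ev^i$ the sign of $e$. Make the edges between two edge chords negative; there are at most $m^2$ of them.

Given a clustering of $H$, place all copies of each vertex in that vertex's cluster, and place $\ell_e$ in the cluster of $u$. This shows
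$$\mathrm{OPT}(G)\le N\cdot\mathrm{OPT}(H)+m^2\le2N\cdot\mathrm{OPT}(H).$$

Conversely, a clustering of $G$ induces $N$ clusterings of $H$, the $i$-th one being read from the copies $u^i$. If the $i$-th clustering disagrees with $e=uv$, then at least one of $\ell_eu^i$ and $\ell_ev^i$ is a disagreement in $G$. These edges are distinct for distinct pairs $(e,i)$. The best of the $N$ clusterings thus costs at most $1/N$ times the cost of the clustering of $G$. $\square$

**Theorem 3.** *Assume the UGC and $\mathbf P\ne\mathbf{NP}$. Let $\mathcal G$ be a class of graphs closed under isomorphism and vertex-minors. Unweighted Min-CC on $\mathcal G$, with arbitrary signs, has a polynomial-time constant-factor approximation if and only if $\mathcal G$ has bounded rank-width.*

*Proof.* If the rank-width is bounded, apply Corollary 1. Otherwise $\mathcal G$ contains every circle graph by [14], and Lemma 4 excludes a constant factor. $\square$

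## 6 CONCLUSIONS

We showed that correlation clustering has a constant-factor approximation whenever its weights have bounded cancellation width, with no restriction on the signs. One algorithm covers dense and tree-like inputs without being given their structure. Under the stated complexity assumptions, bounded rank-width is the exact boundary among vertex-minor-closed classes.

For small $w$ and general profiles, our bounds on the integrality gap do not match: it lies between $\Omega(\log w)$ and $O(w\log w)$. The factor $w$ comes only from the choice of radius in Lemma 2(a), and we leave its removal open. We have not optimized the constants or evaluated the algorithm experimentally.

## A PROOF OF PROPOSITION 1

*Case 1.* Take a layout attaining the rank-width. Among any $w+1$ rows of a cut matrix, some nonempty subfamily sums to zero over $\mathrm{GF}(2)$. Let $c$ be its indicator vector. A column with a 1 in one of these rows has a 1 in another, so (2) holds.

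*Case 2.* Any $w+1$ rows of a cut matrix satisfy a nontrivial relation $\sum_ua_uM_{uv}=0$ for all $v\notin V_t$. Take $c_u=|a_u|$ and apply the triangle inequality.

*Case 3.* Take a rooted tree decomposition with bags of size at most $w$. Attach each vertex, as a new leaf, to a node whose bag contains it. Duplicate nodes to make the tree binary, then remove branches containing no new leaf and suppress nodes with one child. This gives a layout.

For an internal node $t$, every edge leaving $V_t$ has an endpoint in the bag of $t$. The nonzero entries of the cut matrix therefore lie in at most $w$ rows and columns in total, so its rank is at most $w$. At a leaf the rank is at most 1. Now apply Case 2.

*Case 4.* Use any layout. Given three vertices, name them so that $u_1,u_2$ are a closest pair under $s$, at distance $\delta$. If $\delta=0$, their rows coincide and $c=(1,1,0)$ works.

Otherwise let $h=\min\{s_{u_3u_1},s_{u_3u_2}\}\ge\delta$ and take $c=(1,1,\delta/h)$. For an outside vertex $v$, write $s_i=s_{u_iv}$. Since $\delta=c_3h\le c_3(s_2+s_3)$ and $c_3\le1$,
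$$s_1\le s_2+\delta\le2s_2+c_3s_3.$$
The same holds with indices 1 and 2 exchanged. Finally,
$$c_3s_3\le c_3\big(h+\max\{s_1,s_2\}\big)\le\delta+s_1+s_2\le2(s_1+s_2).$$
Thus every three vertices are balanced. Larger sets are balanced by extending $c$ with zeros.

*Scaling.* If $c$ satisfies (2) for $s$, then $(c_u/\pi_u)_u$ satisfies it for the scaled matrix. The converse follows by scaling with $1/\pi$. $\square$

## B PROOF OF LEMMA 2(c)

Remove a centroid of $T$ and recurse on the remaining components. For a node $t$, let $T(t)$ be the component in which $t$ was chosen as centroid. Since $T$ has $2n-1$ nodes, each node belongs to at most $2+\log_2n$ of the trees $T(t)$.

For each $t$, choose a maximal set $Z_t\subseteq X_t$ with pairwise distances greater than $2\gamma$. For $z\in Z_t$, define the set with center $z$ by
$$S_{t,z}=\{(t',v)\text{ a port}:\ t'\in T(t),\ x(v,z)\le4\gamma\}.$$

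The nodes met by a $d$-ball of radius $\gamma$ form a subtree of $T$. Let $t$ be the first of them chosen as a centroid. The whole ball then lies in $T(t)$, and it contains a port $(t,u)$. All its vertices are within $2\gamma$ of $u$, and $u$ is within $2\gamma$ of some $z\in Z_t$. So the ball is contained in $S_{t,z}$.

For a fixed node $t$ and vertex $v$, the members of $Z_t$ within $4\gamma$ of $v$ have pairwise distances in $(2\gamma,8\gamma]\subseteq(2\gamma,D]$. There are at most $k$ of them by thinness. Hence every port belongs to at most $k(2+\log_2n)$ sets. $\square$
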